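# Sharp Bounds on the Gini Correlation of Exponent 1 ≤ α ≤ 2 for Log-Concave and Unimodal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gini correlation between a numerical vector and a categorical variable equals one only when every class is a single point. We determine how large it can be when the pooled population is log-concave or unimodal. Suppose there are at most $K\ge2$ classes, the distance exponent satisfies $1\le\alpha\le2$, and the vector has a finite $\alpha$-th moment. For a log-concave vector in any dimension, the correlation is at most $1-K^{-\alpha}$, and the uniform law on a segment attains this value. The same bound holds for all $(-1-2/\alpha)$-concave laws, including Student $t$ laws with that moment. If all linear projections are unimodal, the sharp bound is $1-\{1+(K-1)(2+\alpha)^{1/\alpha}\}^{-\alpha}$. At the usual exponent $\alpha=1$, the two bounds are $1-1/K$ and $1-1/(3K-2)$. Both rest on a third result: on the line, the best classes are intervals. This property can fail for every $\alpha<1$. For $1\le\alpha\le2$ it gives an exact algorithm for univariate energy clustering.

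**Keywords:** Energy distance, Gini correlation, Gini mean difference, Log-concavity, Quantization, Unimodality

## 1 Introduction

The value of a correlation coefficient is hard to interpret without knowing which values were possible. Dang, Nguyen, Chen and Zhang (2018) introduced the Gini correlation $\rho_g(X,Y;\alpha)$ between a random vector $X$ and a categorical variable $Y$. It is the between-class share of the Gini mean difference $\mathbb E\|X-X'\|^\alpha$, and is related to the distance components of Rizzo and Székely (2010). For $0<\alpha<2$ they showed that it vanishes exactly under independence, and equals one exactly when $X$ is constant on each class. A continuous $X$ therefore never reaches one, even if it determines $Y$.

This raises a question. How much Gini correlation can be produced by dividing a single homogeneous population into $K$ classes? A larger value would show that the population itself is not homogeneous.

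Two lines of work are close to this question. The first concerns $\alpha=2$, where $\rho_g$ is Pearson's $R^2$ and the best classes solve the $k$-means problem. Hartigan (1978) studied the best univariate split as a criterion for the presence of clusters. Quantization theory describes the limit $K\to\infty$ (Graf and Luschgy 2000). For finite $K$ and log-concave laws, the entropy inequality of Melbourne, Nayar and Roberto (2023) gives a bound of the correct order with a suboptimal constant; see Section 3.4.

The second line concerns the best classes themselves. Maximizing the sample Gini correlation over labels is the $k$-groups problem of Li and Rizzo (2017). On the line, optimal classes are intervals for $k$-means (Fisher 1958) and for other criteria based on class centers (Nielsen and Nock 2014). Boros and Hammer (1989) study related connectedness questions. For $K=2$ and $\alpha=1$, França, Rizzo and Vogelstein (2017) scan the cuts of the sorted sample, and present this as a way to find a local solution. To our knowledge, neither the interval property of the $k$-groups optimum for $\alpha<2$ nor the sharp bounds for general $K$ have been established.

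We prove the following for $1\le\alpha\le2$, $K\ge2$ and $\mathbb E\|X\|^\alpha<\infty$.

- **Optimal labels.** For a real variable without atoms, every maximizing label is a partition into intervals (Theorem 3.1).
- **Log-concave laws.** In every dimension, $\rho_g\le1-K^{-\alpha}$, and the bound is attained. It extends to $s$-concave laws with $s\ge-1-2/\alpha$ (Theorem 3.2). For $\alpha=1$ and $\alpha=2$, this range of $s$ cannot be enlarged.
- **Unimodal laws.** We find the sharp bound for vectors whose projections are all unimodal (Theorem 3.3).
- **Computation.** The univariate sample maximum can be found exactly in $O(Kn^2)$ operations and is strongly consistent (Theorem 4.1).

Section 2 formulates the problem and reduces it to one dimension. Section 3 proves the bounds and gives examples. Section 4 treats the sample version, and Section 5 lists what remains open. The remarks are proved in the Supplement.

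## 2 Motivation

### 2.1 The Gini ceiling

Throughout, $0<\alpha\le2$, $K\ge2$, and $X$ is a non-constant random vector in $\mathbb R^d$ with $\mathbb E\|X\|^\alpha<\infty$. Let $Y$ take values in $\{1,\dots,K\}$ with probabilities $p_k$. Put $\Delta=\mathbb E\|X-X'\|^\alpha$, where $X'$ is an independent copy of $X$. Let $\Delta_k$ be the same quantity for the law of $X$ given $Y=k$. Then

$$
\mathrm{gCov}(X,Y;\alpha)=\Delta-\sum_kp_k\Delta_k,\qquad \rho_g(X,Y;\alpha)=\frac{\mathrm{gCov}(X,Y;\alpha)}{\Delta},
$$

where empty classes contribute zero.

**Definition 2.1.** The *Gini ceiling* of $X$ is $\rho_K(X;\alpha)=\sup_Y\rho_g(X,Y;\alpha)$. The supremum is over all joint laws with the given marginal law of $X$ and at most $K$ classes.

The label need not be a function of $X$, and the class probabilities are unrestricted.

There is a constant $c>0$ such that $\|x\|^\alpha=c\int|\theta^Tx|^\alpha d\theta$, with integration over the unit sphere. Baringhaus and Franz (2004) use this identity for energy statistics. It shows that $\rho_g(X,Y;\alpha)$ is a weighted average of the correlations $\rho_g(\theta^TX,Y;\alpha)$. Hence

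$$
\rho_K(X;\alpha)\le\sup_\theta\rho_K(\theta^TX;\alpha),\tag{1}
$$

where constant projections are omitted. It is therefore enough to bound the ceiling on the line.

### 2.2 Within-class representation

For a finite measure $\nu$ on $\mathbb R$ with mass $|\nu|$ and finite $\alpha$-th moment, define

$$
W(\nu)=\frac1{|\nu|}\iint|x-y|^\alpha\,\nu(dx)\nu(dy),\qquad W(0)=0.
$$

Let $\mu$ be the law of a real $X$, and let $h_k(x)=P(Y=k\mid X=x)$. Then $\Delta=W(\mu)$ and $p_k\Delta_k=W(h_k\mu)$. Thus

$$
1-\rho_K(X;\alpha)=\frac1{W(\mu)}\inf\Big\{\sum_{k=1}^KW(h_k\mu):\ h_k\ge0,\ \sum_kh_k=1\Big\}.\tag{2}
$$

We call the sum in (2) the *cost* of the label.

For a probability measure $P$ with finite $\alpha$-th moment, put

$$
\phi_P(x)=2\int|x-y|^\alpha P(dy)-W(P).
$$

The difference $\int\phi_P\,d\nu-W(\nu)$ is $|\nu|$ times the energy distance between $\nu/|\nu|$ and $P$. That distance is nonnegative for $0<\alpha\le2$ (Székely and Rizzo 2013) and vanishes when the two laws agree. Therefore

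$$
W(\nu)=\min_P\int\phi_P\,d\nu\le2\int|x|^\alpha d\nu,\tag{3}
$$

where the inequality comes from $P=\delta_0$. As a minimum of linear functionals, $W$ is concave and satisfies

$$
W(\nu+\nu')\ge W(\nu)+W(\nu'),\qquad W\Big(\int\nu_y\,dy\Big)\ge\int W(\nu_y)\,dy.\tag{4}
$$

In particular, splitting a class never increases the cost.

## 3 Sharp Bounds

### 3.1 Optimal labels

**Theorem 3.1.** *Let $1\le\alpha\le2$ and let $X$ be real with an atomless law $\mu$. The infimum in (2) is attained. In every minimizer, the $h_k$ are $\mu$-almost everywhere the indicators of disjoint intervals.*

**Proof.** Steps 1 and 2 show that a two-class label which is not a single cut is strictly worse than a suitably chosen random cut. Step 3 treats $K$ classes.

*Step 1.* Define a nonnegative measure $\Gamma$ on $\mathbb R^2$. For $\alpha>1$, it has density $\frac12\alpha(\alpha-1)|x-y|^{\alpha-2}$. For $\alpha=1$, it is the image of Lebesgue measure under $x\mapsto(x,x)$. In both cases $\Gamma([a,b)^2)=(b-a)^\alpha$. If $F$ is the distribution function of $X$, Tonelli's theorem gives

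$$
\Delta=2\iint\{F(x\wedge y)-F(x)F(y)\}\,d\Gamma.
$$

Consider two classes with probabilities $p\in(0,1)$ and $q=1-p$, and distribution functions $F_1,F_2$. Let $Q$ be the quantile function of $X$, and put

$$
G(u)=\int_0^u\{h_1(Q(v))-p\}\,dv.
$$

Then $G(0)=G(1)=0$, $-p\le G'\le q$, and $G\circ F=pq(F_1-F_2)$. Applying the formula for $\Delta$ also to $\Delta_1$ and $\Delta_2$, we obtain

$$
\mathrm{gCov}(X,Y;\alpha)=2\iint\frac{G(F(x))G(F(y))}{pq}\,d\Gamma.\tag{5}
$$

For the cut at quantile level $t\in(0,1)$, the function $G/\sqrt{pq}$ becomes

$$
c_t(u)=\frac{u\wedge t-ut}{\sqrt{t(1-t)}}.
$$

This function is concave, at most $1/2$, and positive on $(0,1)$.

*Step 2.* We construct a probability measure $\pi$ on $(0,1)$ such that

$$
\frac{G(u)G(v)}{pq}\le\int c_t(u)c_t(v)\,\pi(dt)\qquad\text{for all }u,v\in[0,1].\tag{6}
$$

Let $(a_i,b_i)$ be the components of $\{G\ne0\}$, with lengths $\ell_i$. Set $t_i=a_i+p\ell_i$ if $G$ is positive on the component, and $t_i=a_i+q\ell_i$ if it is negative. By the bounds on $G'$, the function $|G|$ lies below the tent with base $[a_i,b_i]$ and height $pq\ell_i$ at $t_i$. Since $c_t$ is concave and nonnegative,

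$$
c_t(u)\ge c_t(t_i)\frac{|G(u)|}{pq\ell_i}\qquad(a_i<u<b_i).\tag{7}
$$

Let $\pi$ be $\sum_i\ell_i\delta_{t_i}$ plus Lebesgue measure on $\{G=0\}$.

It suffices to check (6) when $u\le v$ and $G(u)G(v)>0$. Let $u\in(a_i,b_i)$ and $v\in(a_j,b_j)$, possibly with $i=j$. Write

$$
L=b_j-a_i,\qquad \xi=t_i-a_i,\qquad \eta=b_j-t_j.
$$

Then $\pi([t_i,t_j])=L$ and $\xi,\eta\le L$. The two components have the same sign, so $\xi\eta=pq\ell_i\ell_j$. Consequently

$$
Lt_i(1-t_j)=L(a_i+\xi)(1-b_j+\eta)\ge\xi\eta\{L+a_i+(1-b_j)\}=pq\ell_i\ell_j.
$$

For every $t\in[t_i,t_j]$ we have $c_t(t_i)c_t(t_j)=t_i(1-t_j)$. By (7),

$$
\int_{[t_i,t_j]}c_t(u)c_t(v)\,\pi(dt)\ge Lt_i(1-t_j)\frac{G(u)G(v)}{p^2q^2\ell_i\ell_j}\ge\frac{G(u)G(v)}{pq}.
$$

This proves (6).

Unless the label is a cut, (6) is strict at some point $(u,u)$ with $0<u<1$. This is clear if $G\equiv0$. If some $\ell_i<1$, take $u\in(a_i,b_i)$; the part of $\pi$ outside $\{t_i\}$ was discarded above and contributes a positive amount. In the remaining case the only component is $(0,1)$. Equality on the whole diagonal then means $|G|=\sqrt{pq}\,c_{t_1}$, so the label is a cut.

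Both sides of (6) are continuous, and so is $F$. Strictness at $(u,u)$ thus gives strictness at $(F(x),F(y))$ on a neighborhood of a diagonal point of $\mathbb R^2$. Such a neighborhood has positive $\Gamma$-measure. Integrating (6) and using (5), we find a cut with strictly larger Gini covariance.

*Step 3.* The feasible set in (2) is weak-star sequentially compact in $L^\infty(\mu)^K$. If $0\le h^{(n)}\le1$ and $h^{(n)}\to h$ weak-star, then $h^{(n)}\otimes h^{(n)}\to h\otimes h$ weak-star. Hence $W(h^{(n)}\mu)\to W(h\mu)$, where (3) handles the case $h=0$. A minimizer therefore exists.

Take two nonempty classes $k,l$ of a minimizer, and apply Steps 1 and 2 to the normalization of $(h_k+h_l)\mu$. One class must lie entirely to the left of the other, since otherwise the cost could be reduced. The convex hulls of the supports of the classes thus have disjoint interiors. As $\sum_kh_k=1$, the theorem follows. $\square$

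### 3.2 Log-concave and $s$-concave variables

For $s<0$, a probability measure $\mu$ on $\mathbb R^d$ is *$s$-concave* if

$$
\mu(\lambda A+(1-\lambda)B)\ge\{\lambda\mu(A)^s+(1-\lambda)\mu(B)^s\}^{1/s}
$$

for all $\lambda\in(0,1)$ and compact sets $A,B$ of positive measure. The limit $s=0$ is log-concavity.

We use the following facts of Borell (1974, 1975). The classes grow as $s$ decreases and are preserved by linear maps. A non-degenerate law on $\mathbb R$ is $s$-concave, with $s<0$, exactly when it is carried by an open interval on which it has a positive density $f$ with $f^{s/(1-s)}$ convex. The multivariate $t$ law with $m$ degrees of freedom is $(-1/m)$-concave.

**Theorem 3.2.** *Let $1\le\alpha\le2$ and $\mathbb E\|X\|^\alpha<\infty$. Suppose the law of $X$ is log-concave or, more generally, $(-1-2/\alpha)$-concave. Then every $Y$ with at most $K$ values satisfies*

$$
\rho_g(X,Y;\alpha)\le1-K^{-\alpha}.
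$$

*Equality holds when $X$ is uniform on a segment and $Y$ divides it into $K$ equal intervals.*

In this subsection, $1\le\alpha\le2$, $\gamma=1+2/\alpha$ and $r=1/(1+\alpha)$. We will show that $W^r$ is subadditive over adjacent intervals. The first lemma handles a family of power laws, and the second reduces the general case to that family.

**Lemma 3.1.** *For $0<a<b$, let*

$$
V(a,b)=\frac1{b-a}\int_a^b\!\!\int_a^b|u^{-\gamma}-v^{-\gamma}|^\alpha\,du\,dv.
$$

*Then $V(a,b)/(a^{-1}-b^{-1})^{1+\alpha}$ is a nonincreasing function of $b/a$. It is constant if $\alpha=1$ or $\alpha=2$. In particular, $V(a,c)^r\le V(a,b)^r+V(b,c)^r$ for $a<b<c$.*

**Proof.** The function $V$ is homogeneous of degree $1-\alpha\gamma=-1-\alpha$. We may therefore take $a=e^{-z}$ and $b=e^z$. Substitute $u=e^{m-y}$ and $v=e^{m+y}$, and integrate over $m$. The ratio in the lemma becomes $2S(z)/T(z)$, where

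$$
S(z)=\int_0^z\frac{\sinh(\alpha(z-y))}{\alpha}\,\sigma(y)\,dy,\qquad \sigma(y)=\sinh^\alpha(\gamma y),\qquad T(z)=\sinh^{2+\alpha}z.
$$

Both $S$ and $T$ vanish at zero together with their first derivatives. They satisfy

$$
S''-\alpha^2S=\sigma,\qquad T''-\alpha^2T=\tau,\qquad \tau(z)=(1+\alpha)(\alpha+2\cosh2z)\sinh^\alpha z.
$$

We claim that $\sigma/\tau$ is nonincreasing. Its logarithmic derivative is

$$
\alpha\gamma\coth\gamma z-\alpha\coth z-\frac{4\sinh2z}{\alpha+2\cosh2z}.
$$

Multiply this by the positive quantity $(\alpha+2\cosh2z)\sinh\gamma z\,\sinh z$, and write $x=2z$ and $\beta=1/\alpha$. The addition formulas give

$$
\begin{aligned}
&(\alpha+2\cosh x)\{\sinh((1+\beta)x)-(1+\alpha)\sinh\beta x\}-2\sinh x\,\{\cosh((1+\beta)x)-\cosh\beta x\}\\
&\qquad=(\alpha+2)\{\sinh((\alpha-1)\beta x)-(\alpha-1)\sinh\beta x\}.
\end{aligned}
$$

This is nonpositive because $\sinh$ is convex on $[0,\infty)$ and $0\le\alpha-1\le1$. It is zero for $\alpha=1$ and $\alpha=2$.

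The function $T$ has the same integral representation as $S$, with $\tau$ in place of $\sigma$. Hence $S(z)\ge T(z)\sigma(z)/\tau(z)$, and

$$
(S'T-ST')'=\sigma T-S\tau\le0.
$$

So $S/T$ is nonincreasing, and it is constant when $\sigma/\tau$ is. The last assertion follows because $a^{-1}-b^{-1}$ is additive over adjacent intervals. $\square$

For a quantile function $Q$ and $0\le a<b\le1$, write

$$
W[a,b]=\frac1{b-a}\int_a^b\!\!\int_a^b|Q(v)-Q(u)|^\alpha\,du\,dv.
$$

This is the cost of the class lying between the quantile levels $a$ and $b$.

**Lemma 3.2.** *Let $Q$ be the quantile function of a non-degenerate $(-\gamma)$-concave law with finite $\alpha$-th moment. For $0\le a<p<b\le1$,*

$$
W[a,b]^r\le W[a,p]^r+W[p,b]^r.\tag{8}
$$

The proof matches the sign changes of two functions. This device goes back to Karlin and Novikoff (1963), and Eskenazis, Nayar and Tkocz (2018) use it for log-concave moment problems. The description of $s$-concavity through $f\circ Q$ appears in Bobkov (2007).

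**Proof.** *Step 1: a compact class.* Put $g=(f\circ Q)^{1/(1+\gamma)}$, so that $Q'=g^{-1-\gamma}$. In terms of right derivatives,

$$
g'(u)=-\gamma^{-1}\big(f^{-\gamma/(1+\gamma)}\big)'(Q(u)).
$$

Thus $g$ is positive and concave on $(0,1)$. By monotone convergence, it suffices to treat $0<a<b<1$. After rescaling $[a,b]$ to $[0,1]$, we may assume that $g$ belongs, for some finite $L$, to

$$
\mathcal C_L=\{g:[0,1]\to(0,\infty)\ \text{concave},\ \operatorname{Lip}(g)\le L\min g\}.
$$

This set is a convex cone. Fix $p\in(0,1)$. For $g\in\mathcal C_L$, define $Q$ by $Q'=g^{-1-\gamma}$ and set

$$
\Psi(g)=\frac{W[0,p]^r+W[p,1]^r}{W[0,1]^r}.
$$

The functional $\Psi$ is continuous in the uniform norm and is unchanged when $g$ is multiplied by a constant. The set $\{g\in\mathcal C_L:\min g=1\}$ is compact by the Arzelà–Ascoli theorem. Hence $\Psi$ has a minimizer $g$ in $\mathcal C_L$. We show that it is affine.

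*Step 2: the first variation.* If $Q'$ is varied with bounded derivative $\psi$, the derivative of $W[a,b]$ is

$$
\frac{2\alpha}{b-a}\int_a^b\psi(w)J_{a,b}(w)\,dw,\qquad J_{a,b}(w)=\int_a^w\!\!\int_w^b\{Q(v)-Q(u)\}^{\alpha-1}dv\,du.
$$

The derivative of $\Psi$ therefore has the form

$$
\int_0^1\psi(w)J_{0,1}(w)\{\omega(w)-c_0\}\,dw.\tag{9}
$$

Here $\omega=c_1J_{0,p}/J_{0,1}$ on $(0,p]$ and $\omega=c_2J_{p,1}/J_{0,1}$ on $[p,1)$, with constants $c_0,c_1,c_2>0$. The function $\omega$ is continuous, and $\omega(p)=0$.

We claim that $\omega$ is strictly decreasing on $(0,p]$. For $u<p$, define

$$
A(u)=\int_0^p\operatorname{sgn}(v-u)|Q(v)-Q(u)|^{\alpha-1}dv,\qquad B(u)=\int_p^1\{Q(z)-Q(u)\}^{\alpha-1}dz.
$$

Antisymmetry on $[0,w]^2$ gives $J_{0,p}(w)=\int_0^wA$ and $J_{0,1}(w)=\int_0^w(A+B)$. Also,

$$
\frac{A(u)}{B(u)}=\int_0^p\operatorname{sgn}(v-u)\left[\int_p^1\left(\frac{Q(z)-Q(u)}{|Q(v)-Q(u)|}\right)^{\alpha-1}dz\right]^{-1}dv.
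$$

Fix $v$. The inner fraction increases in $u$ for $u<v$ and decreases in $u$ for $u>v$. The outer integrand is thus nonincreasing in $u$ on each side of $v$, and it changes from positive to negative at $v$. It follows that $A/B$ is strictly decreasing. So is its weighted running average $\int_0^wA\big/\int_0^wB$, which proves the claim. By reflection, $\omega$ is strictly increasing on $[p,1)$.

*Step 3: comparison with a chord.* By Step 2, there are $0\le w_1<p<w_2\le1$ such that $\omega<c_0$ on $(w_1,w_2)$ and $\omega>c_0$ on $(0,w_1)\cup(w_2,1)$. Let $\bar g$ be the affine function that agrees with $g$ at $w_1$ and $w_2$. By concavity, $\bar g\le g$ between these points and $\bar g\ge g$ outside them. In particular, $\bar g(0)\ge g(0)$ and $\bar g(1)\ge g(1)$, so $\min\bar g\ge\min g$. Since also $\operatorname{Lip}(\bar g)\le\operatorname{Lip}(g)$, we have $\bar g\in\mathcal C_L$.

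The path $g+\varepsilon(\bar g-g)$, $0\le\varepsilon\le1$, stays in $\mathcal C_L$. At $\varepsilon=0$ it has

$$
\psi=(1+\gamma)g^{-2-\gamma}(g-\bar g).
$$

The integrand in (9) is then nonpositive, and the integral is negative unless $g=\bar g$. Minimality forces $g$ to be affine.

If $g$ is constant, then $W[a,b]$ is proportional to $(b-a)^{1+\alpha}$, and $\Psi(g)=1$. Otherwise, after a reflection if necessary, $g(u)$ is proportional to $u+u_0$ with $u_0>0$. Then $W[a,b]$ is proportional to $V(a+u_0,b+u_0)$, and Lemma 3.1 gives $\Psi(g)\ge1$. This proves (8). $\square$

**Proof of Theorem 3.2.** Projections preserve $(-\gamma)$-concavity, so by (1) we may assume $d=1$. By Theorem 3.1, it suffices to consider classes determined by levels $0=u_0<\dots<u_m=1$, with $m\le K$. Repeated use of (8), followed by Hölder's inequality, gives

$$
\Delta^r\le\sum_{k=1}^mW[u_{k-1},u_k]^r\le K^{1-r}\Big(\sum_kp_k\Delta_k\Big)^r.
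$$

Since $(1-r)/r=\alpha$, we obtain $\sum_kp_k\Delta_k\ge K^{-\alpha}\Delta$. For equal intervals of a uniform law, each $\Delta_k$ equals $K^{-\alpha}\Delta$. $\square$

**Remark 3.1.** For $\alpha\in\{1,2\}$, the concavity index is optimal. For every $s<-1-2/\alpha$, some compactly supported $s$-concave law on $\mathbb R$ has $\rho_K>1-K^{-\alpha}$ for all $K\ge2$.

### 3.3 Unimodal variables

A real variable is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. An atom at the mode is allowed. A vector is *linear unimodal* if all its linear projections are unimodal (Dharmadhikari and Joag-Dev 1988). Put

$$
\lambda=(K-1)(2+\alpha)^{1/\alpha},\qquad \kappa=(1+\lambda)^{-\alpha}.
$$

**Theorem 3.3.** *Let $1\le\alpha\le2$, and let $X$ be linear unimodal with $\mathbb E\|X\|^\alpha<\infty$. Then every $Y$ with at most $K$ values satisfies*

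$$
\rho_g(X,Y;\alpha)\le1-\{1+(K-1)(2+\alpha)^{1/\alpha}\}^{-\alpha}.
$$

*The constant cannot be improved for any such $\alpha$ and $K$.*

We first treat a monotone density, using Khinchine's representation as a mixture of uniform densities.

**Lemma 3.3.** *Let $0<\alpha\le2$. Let $\nu$ be a finite measure on $(t,\infty)$ with a nonincreasing density and finite $\alpha$-th moment. If $h_1,\dots,h_n\ge0$ sum to one, then*

$$
\sum_{k=1}^nW(h_k\nu)\ge\frac{2}{(2+\alpha)n^\alpha}\int(x-t)^\alpha\,d\nu.
$$

**Proof.** Let $z(y)$ be the length of the set where the density exceeds $y$. Let $\nu_y$ be Lebesgue measure on $(t,t+z(y))$. Then $\nu=\int_0^\infty\nu_y\,dy$, and

$$
\int(x-t)^\alpha d\nu=\frac1{1+\alpha}\int_0^\infty z(y)^{1+\alpha}dy.\tag{10}
$$

The map $x\mapsto\int_t^xh_k$ is 1-Lipschitz. It sends $h_k\nu_y$ to Lebesgue measure on an interval of length $z_k=\int h_k\,d\nu_y$. As $\sum_kz_k=z(y)$,

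$$
\sum_kW(h_k\nu_y)\ge\frac{2\sum_kz_k^{1+\alpha}}{(1+\alpha)(2+\alpha)}\ge\frac{2z(y)^{1+\alpha}}{(1+\alpha)(2+\alpha)n^\alpha}.
$$

Integrate over $y$ and apply (4) and (10). $\square$

**Proof of Theorem 3.3.** By (1), assume $d=1$. Convolution with a normal law preserves unimodality (Ibragimov 1956). Moreover, $\Delta$ and the $\Delta_k$ converge when the variance of independent normal noise tends to zero. We may thus assume that $\mu$ has a continuous positive unimodal density $f$, with a mode at $0$.

By Theorem 3.1 and (4), it suffices to consider $K$ intervals with cut points $t_1<\dots<t_{K-1}$. Denote their costs from left to right by $W_1,\dots,W_K$. We must prove that $\sum_kW_k\ge\kappa\Delta$.

*Case 1: $t_1\le0\le t_{K-1}$.* Add a cut at $0$. Each half-line then contains at most $K-1$ classes. Lemma 3.3 on both half-lines, together with (3), gives

$$
\sum_kW_k\ge2\lambda^{-\alpha}\,\mathbb E|X|^\alpha\ge\kappa\Delta.
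$$

*Case 2: all cuts lie on one side of $0$.* By symmetry, let $t=t_1>0$. Let $\mu_-$, $\mu_0$ and $\mu_+$ be the restrictions of $\mu$ to $(-\infty,0]$, $(0,t]$ and $(t,\infty)$. Move the mass of $\mu_-$ to the mode, and put

$$
\tilde\mu=|\mu_-|\delta_0+\mu_0,\qquad M=|\tilde\mu|,\qquad P=\tilde\mu/M,\qquad \widetilde W=W(\tilde\mu).
$$

By (3), $\Delta\le\int\phi_P\,d\mu$. We bound this integral on the two sides of $t$.

On $[0,t]$, the measure $\tilde\mu$ dominates $f(t)$ times Lebesgue measure. Therefore

$$
\widetilde W=2\iint_{x>c}(x-c)^\alpha\,\tilde\mu(dx)P(dc)\ge\frac{2f(t)}{1+\alpha}\int(t-c)^{1+\alpha}P(dc).\tag{11}
$$

Let $z(y)$ be the level lengths of $\mu_+$, as in Lemma 3.3. For $0\le c\le t$,

$$
\int(x-c)^\alpha d\mu_+=\frac1{1+\alpha}\int_0^{f(t)}\big\{(t-c+z(y))^{1+\alpha}-(t-c)^{1+\alpha}\big\}\,dy.
$$

Hölder's inequality gives $\kappa(a+z)^{1+\alpha}\le a^{1+\alpha}+\lambda^{-\alpha}z^{1+\alpha}$ for $a,z\ge0$. Using (10) and Lemma 3.3 with $n=K-1$, we deduce

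$$
2\kappa\int(x-c)^\alpha d\mu_+\le(1-\kappa)\frac{2f(t)(t-c)^{1+\alpha}}{1+\alpha}+\sum_{k\ge2}W_k.
$$

Integrate this against $P(dc)$. Since $W(P)\ge0$, (11) yields

$$
\kappa\int\phi_P\,d\mu_+\le(1-\kappa)\widetilde W+\sum_{k\ge2}W_k.\tag{12}
$$

For the other side, put

$$
H=\int|x|^\alpha d\mu_-,\qquad D=\iint\{(c-x)^\alpha-c^\alpha\}\,\mu_-(dx)\mu_0(dc)\ge0.
$$

Expanding the definitions gives

$$
\int\phi_P\,d(\mu_-+\mu_0)=\widetilde W+\frac{2|\mu_-|H+2D}{M},\qquad W_1=\widetilde W+\frac{|\mu_-|W(\mu_-)+2D}{M}.
$$

Lemma 3.3, reflected and with $n=1$, gives $W(\mu_-)\ge2H/(2+\alpha)\ge2\kappa H$. Hence

$$
\kappa\int\phi_P\,d(\mu_-+\mu_0)\le W_1-(1-\kappa)\widetilde W.\tag{13}
$$

Adding (12) and (13) proves the bound.

*Sharpness.* Let $X=0$ with probability $1-\varepsilon$, and let $X$ be uniform on $(0,1)$ otherwise. Take $[0,t]$ as the first class, with $t=1/(1+\lambda)$. Divide $(t,1)$ into $K-1$ equal intervals. As $\varepsilon\to0$, we have $\Delta\sim2\varepsilon/(1+\alpha)$ and

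$$
1-\rho_g(X,Y;\alpha)\longrightarrow t^{1+\alpha}+\lambda^{-\alpha}(1-t)^{1+\alpha}=\kappa.\qquad\square
$$

**Remark 3.2.** For $0<\alpha<1$, the infimum of $1-\rho_K$ over linear unimodal laws with finite $\alpha$-th moment lies between $\{(2+\alpha)K^\alpha\}^{-1}$ and $\kappa$. The ratio of these two numbers tends to one as $K\to\infty$.

### 3.4 Connection to Pearson $R^2$ and quantization

For $\alpha=2$,

$$
1-\rho_g(X,Y;2)=\frac{\mathbb E\|X-\mathbb E(X\mid Y)\|^2}{\operatorname{tr}\operatorname{Cov}(X)}.
$$

Given points $x_1,\dots,x_K\in\mathbb R^d$, label $X$ by the nearest one. For a $(-2)$-concave $X$ with finite second moment, Theorem 3.2 gives the sharp inequality

$$
\mathbb E\min_k\|X-x_k\|^2\ge\frac{\operatorname{tr}\operatorname{Cov}(X)}{K^2}.\tag{14}
$$

For linear unimodal $X$, Theorem 3.3 gives the same inequality with $(2K-1)^2$ in the denominator.

Thus, for every $K$, the uniform law minimizes the quantization error among log-concave laws on the line with a given variance $\sigma^2$. For comparison, Shannon's lower bound on this error is $e^{2h(X)}/(2\pi eK^2)$, where $h(X)$ is the differential entropy. The sharp log-concave inequality $e^{2h(X)}\ge e^2\sigma^2$ of Melbourne, Nayar and Roberto (2023) then gives (14) with the additional factor $e/(2\pi)\approx0.43$. The two-class variance ratio is a classical object (Hartigan 1978), and we claim no priority for the case $K=\alpha=2$.

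### 3.5 Examples

**Example 1.** At the two standard exponents, the sharp bounds are as follows.

| Law of $X$ | $\alpha$ | $K=2$ | $K=3$ | General $K$ |
|---|---|---|---|---|
| Log-concave | 1 | $1/2$ | $2/3$ | $1-1/K$ |
| Linear unimodal | 1 | $3/4$ | $6/7$ | $1-1/(3K-2)$ |
| Log-concave | 2 | $3/4$ | $8/9$ | $1-1/K^2$ |
| Linear unimodal | 2 | $8/9$ | $24/25$ | $1-1/(2K-1)^2$ |

**Example 2.** The uniform law is not the only extremal law in Theorem 3.2. Let $\alpha=1$, and let $X$ have density proportional to $x^{-4/3}$ on a compact subinterval of $(0,\infty)$. This law is $(-3)$-concave, and $X=U^{-3}$ with $U$ uniform on some $[a,b]$. Cut $[a,b]$ so that $1/u$ has equal increments on the $K$ pieces. The equality case of Lemma 3.1 gives $\rho_K(X;1)=1-1/K$. In the same way, a density proportional to $x^{-3/2}$ on such an interval has $\rho_K(X;2)=1-1/K^2$.

**Example 3.** Theorem 3.1 fails for every $0<\alpha<1$. Let $X$ equal $-1,0,1$ with probabilities $\varepsilon/2,1-\varepsilon,\varepsilon/2$. The classes $\{0\}$ and $\{-1,1\}$ have cost $2^{\alpha-1}\varepsilon$. Either cut between the atoms has cost $\varepsilon(1-\varepsilon)/(1-\varepsilon/2)$, which is larger for small $\varepsilon$. By concavity of $W$, a cut through an atom does no better. Replacing the quantile function $Q(u)$ by $Q(u)+\delta u$ removes the atoms. It changes the cost of any labeling of the quantile levels by at most $\delta^\alpha$, so the failure persists for small $\delta>0$.

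## 4 Inference

### 4.1 Estimation and computation

For a non-constant real sample $x_1,\dots,x_n$, let $\hat\rho_K(\alpha)$ be the ceiling of the empirical law.

**Theorem 4.1.** *Let $1\le\alpha\le2$.*

1. *The value $\hat\rho_K(\alpha)$ is attained by dividing the order statistics into at most $K$ consecutive blocks. It can be computed in $O(Kn^2)$ operations, counting a power as one operation.*
2. *If the sample is i.i.d. from a non-degenerate law on $\mathbb R$ with finite $\alpha$-th moment, then $\hat\rho_K(\alpha)\to\rho_K(X;\alpha)$ almost surely.*

**Proof.** Write $X=Q(U)$ with $U$ uniform on $(0,1)$, and describe labels by functions $h_k(u)$. Omitting empty classes, the cost is

$$
N_h(Q)^\alpha=\sum_k\frac1{\int h_k}\iint|Q(u)-Q(v)|^\alpha h_k(u)h_k(v)\,du\,dv.
$$

Here $N_h$ is a seminorm on $L^\alpha(0,1)$, and $N_h\le2^{1/\alpha}\|\cdot\|_\alpha$ by (3). The infimum of $N_h$ over any fixed family of labels is therefore Lipschitz in $Q$. Empirical quantile functions converge almost surely in $L^\alpha$ under the stated moment condition (Bickel and Freedman 1981). This proves part 2.

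By Theorem 3.1, the infimum over all labels equals the infimum over interval partitions of $(0,1)$ when the quantile function is $Q(u)+\delta u$. Letting $\delta\downarrow0$ extends this equality to every $Q$.

For the empirical law, consider ordered cut levels, each confined to a specified cell $[(i-1)/n,i/n]$. These levels form a polytope whose vertices have coordinates in $n^{-1}\mathbb Z$. On this polytope the class measures are affine in the levels, so the cost is concave. Its minimum is attained at a vertex, which corresponds to consecutive blocks.

It remains to apply the usual dynamic program for interval clustering (Nielsen and Nock 2014). The sums $S_{ij}=\sum_{i\le a<b\le j}(x_{(b)}-x_{(a)})^\alpha$ satisfy

$$
S_{ij}=S_{i+1,j}+S_{i,j-1}-S_{i+1,j-1}+(x_{(j)}-x_{(i)})^\alpha\qquad(i<j),
$$

so they can all be computed in $O(n^2)$ operations. Let $C_k(j)$ be the least cost of dividing the first $j$ points into $k$ blocks. Then

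$$
C_k(j)=\min_{1\le i\le j}\Big\{C_{k-1}(i-1)+\frac{2S_{ij}}{n(j-i+1)}\Big\},
$$

with $C_0(0)=0$ and infeasible values set to $\infty$. This takes $O(Kn^2)$ operations. $\square$

In particular, the univariate $k$-groups problem of Li and Rizzo (2017) can be solved exactly for $1\le\alpha\le2$. The two-class scan of França, Rizzo and Vogelstein (2017) returns a global optimum.

### 4.2 Real data illustration

Dang et al. (2018) report Gini correlations for the Iris data with $K=3$ and $\alpha=1$. Petal length gives $0.773$ and petal width gives $0.753$, with standard errors $0.018$ and $0.019$. Both exceed $2/3$ by more than four reported standard errors. By Theorem 3.2, no three-class labeling of a log-concave population, or of a $t$ population with finite mean, has a Gini correlation that large. Both values are below $6/7$, so they do not by themselves contradict unimodality. This comparison is descriptive and is not a calibrated test.

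## 5 Conclusion and Future Work

For $1\le\alpha\le2$ and finite $\alpha$-th moment, we have found the largest Gini correlation that $K$ classes can produce in a log-concave population and in a linear unimodal population. The bounds hold in every dimension and for any way of assigning the labels. A population value above either bound rules out the corresponding shape.

The range $0<\alpha<1$ is not settled here. Example 3 shows that the reduction to intervals fails for general laws, and Remark 3.2 determines the unimodal bound only asymptotically in $K$. We do not know whether $1-K^{-\alpha}$ remains the log-concave bound in that range. Also, our extremal examples lie on a line. It would be useful to know the ceiling for log-concave vectors with identity covariance as a function of the dimension.

## Supplement

**Proof of Remark 3.1.** In this proof, let $\gamma=-s>1+2/\alpha$. Take $X=U^{-\gamma}$ with $U$ uniform on $[e^{-z},e^z]$. The density of $X$ is proportional to $x^{-1-1/\gamma}$, so its law is $s$-concave. Define $V$ as in Lemma 3.1 with this value of $\gamma$, and put

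$$
\eta=\alpha\gamma-2,\qquad \delta=\frac{\alpha\gamma-1}{1+\alpha},\qquad m(a,b)=\int_a^bu^{-1-\delta}du.
$$

By homogeneity, $V(a,b)=R(\frac12\log(b/a))\,m(a,b)^{1+\alpha}$ for some function $R$. The substitution in Lemma 3.1 shows that $R(z)$ is a positive multiple of

$$
\frac{\int_0^z\sinh^\alpha(\gamma y)\sinh(\eta(z-y))\,dy}{\sinh z\,\sinh^{1+\alpha}(\delta z)}.
$$

For $\alpha\in\{1,2\}$, this extends to an even analytic function near zero. Expanding gives $R(z)=R(0)\{1+Ez^2+O(z^4)\}$, where

$$
E=\frac{\alpha(1+\alpha)(2+\alpha)\gamma^2/6+\eta^2}{(3+\alpha)(4+\alpha)}-\frac{1+(1+\alpha)\delta^2}{6}.
$$

For $\alpha=1$ we get $E=\{(\gamma-1)^2-4\}/60$. For $\alpha=2$ we get $E=\{(2\gamma-1)^2-9\}/90$. Both are positive, so $R$ is strictly increasing on $[0,z]$ when $z$ is small.

Divide $[e^{-z},e^z]$ into $K$ intervals with equal values of $m$. The sum of their values of $V$ is then strictly less than $K^{-\alpha}V(e^{-z},e^z)$. Hence $\rho_K>1-K^{-\alpha}$. $\square$

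**Proof of Remark 3.2.** As in Theorem 3.3, reduce to a real variable with a unimodal density and a mode at $0$. Split each class at $0$, and apply Lemma 3.3 with $n=K$ on both half-lines. By (3) and (4),

$$
\sum_kW(h_k\mu)\ge\frac{2\,\mathbb E|X|^\alpha}{(2+\alpha)K^\alpha}\ge\frac{\Delta}{(2+\alpha)K^\alpha}.
$$

This gives the lower bound. The sharpness construction in Theorem 3.3 is valid for every $\alpha>0$ and gives the upper bound. Finally, $\kappa(2+\alpha)K^\alpha\to1$ as $K\to\infty$. $\square$
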